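# A Short Proof That Singleton Reduction Is NP-Complete

Claude

*Autonomous unpublished manuscript*

***Abstract*— The singleton reduction problem asks whether a database can be projected onto at least K attributes so that at most s transactions are unique. Helman and Liepins proved it NP-complete in their study of audit trail analysis. We give a shorter proof, directly from Independent Set. The database lists each vertex of a graph twice, each edge once, and the whole vertex set once. On any set of three or more attributes, the number of unique transactions is then one more than the number of edges inside that set. This identity proves the theorem, even for binary attributes and s = 1.**

***Index Terms*— Attribute projection, audit trail analysis, independent set, k-anonymity, NP-completeness.**

## I. Introduction

A statistical misuse detector learns what is normal from a sample of past transactions. When many attributes are recorded, most transactions in the sample occur only once, and their frequencies say little. Discarding attributes merges transactions, but it also discards information. One therefore wants to keep many attributes while leaving few transactions unique.

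Helman and Liepins [4, Theorem 3] proved that this problem is NP-complete. Of their four theorems, this is the one with a substantial proof, and it is the subject of this paper. Their Theorems 1 and 2 establish the optimality of the likelihood ratio by brief termwise comparisons, and their Theorem 4 concerns the separate topic of rule bases.

### A. Earlier Work

The proof in [4] starts from Balanced Complete Bipartite Subgraph [3, GT24], whose hardness requires a further reduction from Clique. It modifies an adjacency matrix by giving every zero entry a value of its own. It then translates solutions in each direction, checking on the way back that the two sides of the bipartite subgraph are disjoint. Both the number of attribute values and the bound $s$ grow with the instance.

Closely related problems arise in data privacy, where one deletes columns until every row of a table occurs at least $k$ times. Meyerson and Williams [6] proved this NP-hard for $k>2$, using the incidence matrix of a hypergraph matching instance. Scott, Srinivasan, and Stege [7] proved hardness for $k=2$, which is singleton reduction with $s=0$. We have not been able to consult the text of [7], so we cannot compare our argument with theirs, and we claim no priority for hardness with few singletons.

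The construction of [6] can also be adapted to $s=0$, because three rows cannot be split into several classes without isolating one of them. That adaptation is short too. However, it argues the two directions separately, and it starts from three-dimensional matching, whose hardness needs a gadget construction.

### B. An Overview of the Approach

We make each vertex of a graph an attribute and each edge a binary transaction with two ones. This encoding is standard. Charalampopoulos *et al.* [1], for example, use it to reduce Clique to a masking problem for a single query string.

The step that makes our proof short is to list every vertex twice as a transaction. These transactions are never unique, and an edge becomes indistinguishable from one of them as soon as it loses an endpoint. The unique edges are therefore exactly those that keep both endpoints.

Section II states and proves the theorem. Section III records two consequences for heuristics.

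## II. The Complexity of Singleton Reduction

### A. The Problem

*Definition 1:* A *database* $DB$ is a list of transactions over a common set of attributes. As in [4], a transaction may occur more than once. An entry of $DB$ is a *singleton* under a set $A$ of attributes if no other entry agrees with it on all of $A$. We write $\sigma(A)$ for the number of singletons under $A$.

*Definition 2:* The *Singleton Reduction Problem* (SRP) is the following.

INSTANCE: A database with $D$ transactions and $L$ attributes, and positive integers $K\le L$ and $s\le D$.

QUESTION: Does some attribute set $A$ satisfy $|A|\ge K$ and $\sigma(A)\le s$?

The only result we assume in this section is the NP-completeness of *Independent Set* [3], [5].

INSTANCE: A simple graph $G=(V,E)$ and an integer $K$ with $3\le K\le |V|$.

QUESTION: Does some set of at least $K$ vertices contain no edge?

The bounds on $K$ exclude only instances that are decidable in polynomial time.

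### B. The Reduction

*Theorem 1:* SRP is NP-complete, even when every attribute is binary and $s=1$.

*Proof:* SRP is in NP, since $\sigma(A)$ can be computed for a given $A$ by comparing all pairs of transactions.

Given an instance $(G,K)$ of Independent Set, take $V$ as the set of attributes. Identify a binary transaction with the set $t\subseteq V$ on which it equals 1, so that its projection onto $A$ is $t\cap A$. Keep the same $K$, put $s=1$, and let $DB$ consist of

$$\text{each vertex } \{v\} \text{ twice},\qquad \text{each edge } \{u,v\} \text{ once},\qquad \text{the set } V \text{ once}.$$

This takes polynomial time. Consider any $A\subseteq V$ with $|A|\ge K\ge 3$.

1) A vertex $\{v\}$ is not a singleton, because it is listed twice.
2) The set $V$ is a singleton, because no other projection has more than two elements.
3) An edge $\{u,v\}$ is a singleton iff both endpoints lie in $A$. If, say, $u\notin A$, the edge has the same projection as $\{v\}$. If $u,v\in A$, no other edge or vertex contains both, and $V$ has a larger projection.

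Hence

$$\sigma(A)=1+|\{e\in E: e\subseteq A\}|, \tag{1}$$

so $\sigma(A)\le 1$ iff $A$ is independent. □

*Example 2.1:* Let $V=\{a,b,c,d\}$, with edges $ab$, $bc$, and $bd$. The table shows two projections, with singletons in bold.

| Transaction | Copies | Onto $\{a,b,c\}$ | Onto $\{a,c,d\}$ |
|---|---|---|---|
| $a$ | 2 | 100 | 100 |
| $b$ | 2 | 010 | 000 |
| $c$ | 2 | 001 | 010 |
| $d$ | 2 | 000 | 001 |
| $ab$ | 1 | **110** | 100 |
| $bc$ | 1 | **011** | 010 |
| $bd$ | 1 | 010 | 001 |
| $V$ | 1 | **111** | **111** |

The first set contains two edges and leaves three singletons. The second is independent and leaves one. □

*Discussion:* The choice of source problem conceals no difficulty, since Karp's reduction from satisfiability [5] can be given in full. Create a vertex for each occurrence of a literal in a CNF formula. Join two occurrences if they lie in the same clause or are complementary, and let $K$ be the number of clauses. An independent set of size $K$ is precisely a choice of one literal from every clause with no two contradictory, and such a choice exists iff the formula is satisfiable. Theorem 1 thus rests only on Cook's theorem [2].

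The transaction $V$ is present only because [4] requires $s$ to be positive. If it is omitted, steps 1) and 3) give

$$\sigma(A)=|\{e\in E: e\subseteq A\}|\qquad\text{for every } A\subseteq V. \tag{2}$$

Repeated transactions can be avoided at the price of one nonbinary attribute. Append a serial number to every transaction. Any attribute set containing the serial number leaves $D>1$ singletons, so the answer to the instance is unchanged.

## III. Consequences for Heuristics

Helman and Liepins deduce from their theorem that exactly minimizing the number of singletons is NP-hard. Identity (2) also limits what an approximate method can guarantee in the worst case. For the second part of the next result we use a theorem of Zuckerman [8], applied to complement graphs: for each fixed $0<\varepsilon<1$, it is NP-hard to approximate the size of a largest independent set in an $n$-vertex graph within a factor $n^{1-\varepsilon}$.

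*Corollary 1:* Unless P = NP, neither of the following can be done in polynomial time, even for binary databases with at most two ones per transaction.

a) Given $K$, find $K$ attributes whose number of singletons is minimum, or is within any prescribed multiplicative factor of the minimum.

b) For fixed $0<\varepsilon<1$, find an attribute set that leaves no singletons and whose size is within a factor $L^{1-\varepsilon}$ of the largest possible.

*Proof:* Use the database without the transaction $V$. By (2), the attribute sets that leave no singletons are exactly the independent sets of $G$. An algorithm for a) must return such a set whenever one of size $K$ exists, because the minimum is then zero. It therefore decides Independent Set. An algorithm for b) approximates the largest independent set within $L^{1-\varepsilon}=|V|^{1-\varepsilon}$, which is NP-hard by [8]. □

## IV. Conclusion

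We have proved the NP-completeness theorem of Helman and Liepins in full, with the added restrictions that the attributes are binary and $s=1$. The proof uses one construction and one counting identity. It needs no auxiliary bipartite problem, no fresh attribute values, and no translation of solutions, since the attribute sets that solve the SRP instance are themselves the required independent sets.

## References

[1] P. Charalampopoulos, H. Chen, P. Christen, G. Loukides, N. Pisanti, S. P. Pissis, and J. Radoszewski, "Pattern masking for dictionary matching," arXiv:2006.16137, 2020.

[2] S. A. Cook, "The complexity of theorem-proving procedures," in *Proc. 3rd ACM Symp. Theory of Computing*, 1971, pp. 151–158.

[3] M. R. Garey and D. S. Johnson, *Computers and Intractability.* San Francisco, CA: Freeman, 1979.

[4] P. Helman and G. Liepins, "Statistical foundations of audit trail analysis for the detection of computer misuse," *IEEE Trans. Software Eng.*, vol. 19, no. 9, pp. 886–901, 1993.

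[5] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations.* New York: Plenum, 1972, pp. 85–103.

[6] A. Meyerson and R. Williams, "On the complexity of optimal k-anonymity," in *Proc. 23rd ACM Symp. Principles of Database Systems*, 2004, pp. 223–228.

[7] A. Scott, V. Srinivasan, and U. Stege, "k-Attribute-Anonymity is hard even for k = 2," *Inform. Process. Lett.*, vol. 115, no. 2, pp. 368–370, 2015.

[8] D. Zuckerman, "Linear degree extractors and the inapproximability of Max Clique and Chromatic Number," *Theory of Computing*, vol. 3, pp. 103–128, 2007.
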